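# When Attrition Leaves a Treatment Effect Undetermined: An Exact Generic Criterion for Categorical Experiments with the Outcome Measured Last

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization does not protect an experiment against missing outcomes, and d-separation does not settle when the treatment effect can still be recovered. This study gives an exact criterion for categorical variables with strictly positive distributions. Treatment and covariates are recorded for every unit and are not caused by the outcome or by attrition. Hidden confounding among covariates, outcome and attrition is arbitrary.

For a generic distribution, the data leave finitely many values for the average treatment effect if and only if two conditions hold. The graph must pass a deletion test. And if the outcome causes its own attrition, its number of levels must not exceed an explicit *capacity* of the graph. Otherwise a whole interval of effects fits the data. The finite set is a single point if attrition has no hidden confounder, or if the outcome has none and the inequality is strict. At equality, effects of opposite sign can both fit. I also count the degrees of freedom available for testing the graph.

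## 1 Introduction

Experimenters who lose outcomes need to know whether what remains determines the average treatment effect (ATE). Martel García (2013) posed this question in the language of causal graphs. He organized the answer around two d-separation conditions, and used stability, the exclusion of finely tuned parameters, to justify a diagnostic test. He singled out two sources of trouble: attrition that shares hidden causes with the outcome, and attrition caused by the outcome itself. His analysis concerns conditioning strategies. This study asks what *any* strategy can recover once finely tuned parameters are set aside.

I consider categorical variables and a single missing outcome that causes no measured variable except, possibly, attrition. In this setting the two sources of trouble behave very differently. The harm done by hidden common causes is decided by the graph alone. The harm done by the outcome causing its own attrition is decided by a count. The graph, together with the numbers of arms and covariate levels, determines a number $\kappa$. If the graph passes the first test, then generically an outcome with at most $\kappa$ levels leaves finitely many effects, and an outcome with more leaves an interval.

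The study makes three contributions. Theorem 1 proves this criterion for every pattern of hidden confounding allowed by the design and every choice of finite state spaces. Theorem 2 gives conditions under which the finite set is one point, and Proposition 1 shows that it is not always one point. Theorem 3 gives the exact number of equality restrictions the graph places on the data.

The method comes from the rigidity of frameworks. The informative part of the data is an entrywise product of two vectors, one describing the outcome and one describing attrition, and each ranges over a linear space. A theorem of Lovász expresses the ambiguity of such a product as an optimum over all partitions of the cells of the table. I show that the optimum is attained by stratifying on a set of variables, compute its value from the graph, and show that any continuous ambiguity moves the ATE.

## 2 Literature review

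One strand of work asks for identification at every positive distribution (Mohan, Pearl and Tian 2013; Bareinboim and Tian 2015; Correa, Tian and Bareinboim 2019). Nabi, Bhattacharya and Shpitser (2020) give complete conditions for the joint law of the variables and their missingness indicators, allowing hidden variables. Their conditions exclude an outcome that causes its own missingness. The deletion test below uses the district factorization of Tian and Pearl (2002), which is standard in this strand.

A second strand allows such outcomes. Categorical nonresponse models go back to Fay (1986) and Baker and Laird (1988), and Glonek (1999) showed that comparing the numbers of parameters and cells does not decide identifiability. The main positive results use a *shadow variable*, which predicts the outcome and is conditionally independent of attrition (Ma, Geng and Hu 2003; d'Haultfoeuille 2010; Chen, Malinsky and Bhattacharya 2023; Zuo, Wang and Yang 2026). These are sufficient conditions. Example 3 below is identified without any shadow variable.

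The closest work in spirit is Evans and Didelez (2015), who use constraints on a discrete population model to undo selection generically. Duarte et al. (2024) compute bounds numerically for a given discrete graph and data distribution. To my knowledge there has been no necessary and sufficient generic criterion that allows hidden confounding of covariates, outcome and attrition together.

I rely on two bodies of theory. Evans (2018) determined the dimension of discrete hidden-variable models, and Evans and Richardson (2019) gave coordinates for the corresponding nested models. Lovász (1977) proved the partition formula that Lovász and Yemini (1982) applied to planar rigidity. Bernstein (2022) and Antolini, Dewar and Tanigawa (2025) developed such formulas for entrywise products of linear spaces.

## 3 Attrition graphs and their capacity

### 3.1 What is assumed?

The measured variables are $V=T\cup\{Y,R\}$. The set $T$ contains the treatment $Z$ and the covariates. The outcome $Y$ is recorded only when $R=0$, and $R=1$ marks attrition.

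Each $i\in T$ has $n_i\ge2$ levels, and $n_B=\prod_{i\in B}n_i$. The outcome has $k\ge 2$ levels, with numerical scores $s(y)$ that are not all equal. Hidden variables are independent, have no parents, and have unrestricted ranges. Write $i\leftrightarrow j$ when $i$ and $j$ share a hidden parent.

**Definition 1 (Attrition graph).** *An attrition graph is an acyclic graph on $V$, with directed and bi-directed edges, in which:*

1. *no arrowhead points into $Z$, and $Z$ is an ancestor of $Y$;*
2. *$R$ has no children; and*
3. *$Y$ has no child except possibly $R$.*

*The outcome is* self-censoring *if $Y\to R$.*

Covariates may precede or follow treatment. Let $\mathcal M$ be the set of strictly positive distributions on $V$ that the graph can generate. The *data* of $P\in\mathcal M$ are $P(x_T)$ and $P(x_T,y,R=0)$. For two fixed arms,

$$\mathrm{ATE}(P)=\sum_y s(y)\,[P(y\mid z_1)-P(y\mid z_0)].$$

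The *identified set* at $P$ consists of the values $\mathrm{ATE}(P')$ for all $P'\in\mathcal M$ with the same data.

A statement holds for *generic* $P$ if it fails only on a semialgebraic subset of $\mathcal M$ of smaller dimension. This is an algebraic form of stability. It excludes accidental polynomial coincidences of all kinds, including accidental independencies.

### 3.2 What are split sets?

The *districts* of $W\subseteq V$ are the components of $W$ under bi-directed edges. A *sink* of $W$ is a member with no child in $W$. A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a sink or a whole district. A reachable set with exactly one district is *intrinsic*.

If $W$ and $W'$ are reachable, applying to $W$ the deletions that produce $W'$ gives $W\cap W'$. So reachable sets are closed under intersection, and every reachable subset of $W$ can be reached from $W$.

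Let $\mathrm{an}(Y)$ be the set of ancestors of $Y$, including $Y$. Let $D$ be the district of $Y$ in $\mathrm{an}(Y)$. It is intrinsic.

**Definition 2 (Separability).** *A reachable set $W$ is* split *if it contains $Y$ and $R$ in different districts, written $W_Y$ and $W_R$. The graph is* separable *if some split set contains $D$.*

To test separability, keep deleting sinks outside $D\cup\{R\}$ and districts that contain neither $Y$ nor $R$. The result is the smallest reachable set containing $D\cup\{R\}$. The graph is separable exactly when this set is split.

### 3.3 What is the capacity?

For $a\in\{Y,R\}$, an *$a$-set* is an intrinsic set that contains $a$ and not the other member of $\{Y,R\}$. For an $a$-set $I$ put

$$h(I)=\{\text{sinks of }I\}\cap T,\qquad b(I)=(I\cup \mathrm{pa}(I))\cap T.$$

Suppose split sets exist. Their intersection $H$ is split. Define:

- $F=b(H_Y)\cap b(H_R)$;
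- $\mathcal I_a$, the collection of $a$-sets contained in some split set;
- $\mathcal A_a=\{A: h(I)\subseteq A\subseteq b(I)\text{ for some }I\in\mathcal I_a\}$.

For $B\subseteq F$ let

$$\nu_a(B)=\sum_{C\in\{A\setminus B\,:\,A\in\mathcal A_a\}}\ \prod_{i\in C}(n_i-1),\qquad \nu_a=\nu_a(\emptyset),\qquad c_a(B)=n_B\,\nu_a(B)-\nu_a .$$

Each distinct set $C$ is counted once.

**Definition 3 (Capacity).** *The capacity is $\kappa=\nu_Y/\varphi$, where*

$$\varphi=\max_{B\subseteq F}\{n_B-c_Y(B)-c_R(B)\}.$$

Taking $B=\emptyset$ shows that $\varphi\ge1$.

The intuition is as follows. Fix an outcome level. In each stratum of $B$, make that level more frequent and its reporting less frequent by the same factor. There are $n_B$ factors to choose, and the graph imposes $c_Y(B)+c_R(B)$ restrictions on them. The best choice of $B$ leaves $\varphi$ unknowns per outcome level. Requiring the outcome probabilities to sum to one supplies $\nu_Y$ equations.

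### 3.4 Useful theorems and definitions

The *nested model* $\mathcal N$ is defined by *kernels* $q_I$, one for each intrinsic set $I$. The kernel $q_I$ is a positive function of the variables in $I\cup\mathrm{pa}(I)$. For reachable $W$, let $q_W$ be the product of the kernels of its districts, with $q_\emptyset=1$. The requirements are $P=q_V$ and

$$\sum_{x_i}q_I=q_{I\setminus i}\quad\text{for every sink } i\text{ of }I. \tag{1}$$

Equation (1) then holds for all reachable sets.

The function $q_W$ determines the kernel of each district of $W$. To see this, order $W$ topologically with initial segments $W_j$, and multiply the ratios $q_{W_j}/q_{W_{j-1}}$ over the vertices of the district. Hence $q_W$ determines $q_{W'}$ for every reachable $W'\subseteq W$, by rational formulas.

I use two published facts. First, $\mathcal M\subseteq\mathcal N$, and the two sets have the same dimension (Evans 2018). Second, $\mathcal M$ is semialgebraic (Rosset, Gisin and Wolfe 2018). It follows that **a generic $P\in\mathcal M$ is an interior point of $\mathcal M$ relative to $\mathcal N$**.

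Write $\theta$ for the kernels of the intrinsic subsets of $T$. Let $\mathcal I$ be a collection of $a$-sets that contains every $a$-set included in one of its members. A *family* on $\mathcal I$ is a list of real functions $e_I(x_{b(I)})$ such that

$$\sum_{x_i}e_I=e_{I'}\;q_{I\setminus(I'\cup i)}\quad\text{for every } i\in h(I), \tag{2}$$

where $I'$ is the district of $a$ in $I\setminus i$. For fixed $\theta$ the families form a vector space.

The next lemma is a version of the parameterization of Evans and Richardson (2019). To *centre* a function in a variable is to subtract its unweighted average over that variable. The *top part* of $q_I$ is obtained by centring it in every sink of $I$. The top part of $e_I$ is obtained by centring it in every variable of $h(I)$.

**Lemma 1 (Coordinates).** *Top parts can be chosen freely among centred functions. They determine a unique real solution of (1), polynomially. For every real $\theta$ they likewise determine a unique family, linearly and with coefficients polynomial in $\theta$. In both cases the member indexed by $I$ depends only on top parts indexed by subsets of $I$.*

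*Proof.* Use induction on $|I|$. For a nonempty set $S$ of sinks of $I$, put $m_S=q_{I\setminus S}$. For families take $S\subseteq h(I)$, and replace the kernel of the district of $a$ by the corresponding member of the family.

By induction, $\sum_{x_i}m_S=m_{S\cup i}$ for each further sink $i$ of the relevant kind. Given a top part $f_I$, form

$$f_I+\sum_{S\neq\emptyset}(-1)^{|S|+1}m_S/n_S ,$$

where $n_S$ counts the joint levels of $S$. On summing over $x_i$, the terms for $S$ and $S\cup i$ cancel and $m_{\{i\}}$ remains, as required. The top part of this function is $f_I$. Two solutions with the same top part differ by a function that is already centred and has top part zero, so they are equal. ∎

Thus $\mathcal N$ is an open set in a Euclidean space of top parts. A polynomial in these coordinates that is nonzero at one real point is nonzero generically, even if that point is not a probability distribution.

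**Lemma 2 (Containment).** *If $I$ and $J$ are $a$-sets and $h(I)\subseteq b(J)$, then $I\subseteq J$.*

*Proof.* Follow a deletion sequence from $V$ to $J$, and suppose $I$ is still present. A deleted district does not contain $a$, so it misses $I$. A deleted sink lies outside $J\cup\mathrm{pa}(J)$. If it belonged to $I$ it would belong to $h(I)\subseteq b(J)$, which is impossible. ∎

Consequently each $A\in\mathcal A_a$ arises from a single set $I(A)$, and $I(A)\subseteq J$ if and only if $A\subseteq b(J)$. The functions of $x_{b(I)}$ centred in $h(I)$ have dimension $\sum_{h(I)\subseteq A\subseteq b(I)}\prod_{i\in A}(n_i-1)$. So the families on $\mathcal I_a$ have dimension $\nu_a$.

The last tool is the theorem of Lovász (1977). I include a proof because I need to know which partition is optimal.

Let $X$ be a finite-dimensional real vector space, and let $(L_e)$ be finitely many nonzero subspaces of its dual. A *flex* at a generic point $p\in X$ is a vector $\xi$ for which there are numbers $\eta_e$ with

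$$\lambda(\xi)=\eta_e\lambda(p)\quad\text{for all } e\text{ and all }\lambda\in L_e.$$

Call $e$ and $e'$ *tied* if $\eta_e=\eta_{e'}$ for every flex. The flex space has a basis that varies rationally with $p$, so the tie classes are the same at all generic points.

**Lemma 3 (Lovász).** *For a partition $\mathcal K$ of the indices, put $L_K=\sum_{e\in K}L_e$. At generic $p$ the flex space has dimension at least*

$$\dim X-\sum_{K\in\mathcal K}(\dim L_K-1),$$

*with equality when $\mathcal K$ consists of the tie classes.*

*Proof.* Let $L_K^p=\{\lambda\in L_K:\lambda(p)=0\}$, which has dimension $\dim L_K-1$. Every vector annihilated by $\sum_K L_K^p$ is a flex. This proves the inequality.

For the tie classes the converse also holds, so it remains to show that the sum is direct. Suppose $\sum_K\lambda_K=0$ with $\lambda_K\in L_K^p$. The space of such relations has constant dimension near a generic $p$, so this relation extends smoothly to nearby points. Differentiating in a direction $\dot p$ gives

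$$\dot\lambda_K\in L_K,\qquad \sum_K\dot\lambda_K=0,\qquad \dot\lambda_K(p)=-\lambda_K(\dot p).$$

For any flex $\xi$,

$$0=\sum_K\dot\lambda_K(\xi)=\sum_K\eta_K\dot\lambda_K(p)=-\sum_K\eta_K\lambda_K(\dot p).$$

Since $\dot p$ is arbitrary, $(\eta_K\lambda_K)$ is again a relation. Choose a flex whose values $\eta_K$ are distinct. Iterating gives $\sum_K\eta_K^j\lambda_K=0$ for every $j\ge 0$. The Vandermonde determinant forces every $\lambda_K$ to vanish. ∎

## 4 Examples and intuition

The conclusions in these examples follow from the theorems of Section 5.

### 4.1 Example 1: Attrition and the outcome are linked by hidden causes

Let $Z\to Y$ and $Z\to R$. If $Y\leftrightarrow R$, no set is split, and generically an interval of effects fits the data.

Now replace that edge by $Y\leftrightarrow X\leftrightarrow R$ and $X\to M\to R$. No set of covariates d-separates $Y$ from $R$. But we may delete the district $\{M\}$, after which $X$ is a sink. Deleting $X$ leaves a split set containing $D=\{Y\}$. The ATE is identified although both d-separation conditions of Martel García (2013) fail.

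### 4.2 Example 2: The outcome is the only cause of attrition

For $Z\to Y\to R$ we have $F=\emptyset$, $\varphi=1$ and $\kappa=n_Z$. Generically the ATE is identified exactly when there are at least as many arms as outcome levels. This is the familiar shadow variable argument. It shows that the bias described in Remark 1 of Martel García (2013) need not prevent identification by other means.

### 4.3 Example 3: Self-censoring without a shadow variable

Let $Z\to M\to Y\to R$ and $M\leftrightarrow R$. One may think of $M$ as adherence. No measured variable is d-separated from $R$ by any set. Here

$$F=\{M\},\qquad \mathcal A_Y=\{\emptyset,\{M\}\},\qquad \mathcal A_R=\{\emptyset,\{M\},\{M,Z\}\}.$$

Hence $c_Y(\{M\})=0$ and $c_R(\{M\})=n_Z-1$, and

$$\kappa=\frac{n_M}{\max(1,\;n_M-n_Z+1)} .$$

Take a binary outcome and $n_M=4$. Generically, two arms leave an interval, three arms leave finitely many values, and four arms leave one.

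## 5 When attrition leaves the effect undetermined and how to diagnose it

**Theorem 1 (Identification).** *Fix an attrition graph and finite state spaces.*

1. *If the graph is not separable, the identified set contains an open interval for generic $P$.*
2. *If it is separable and $Y$ is not self-censoring, the identified set is one point for every $P\in\mathcal M$.*
3. *If it is separable and $Y$ is self-censoring, then for generic $P$ the identified set is finite when $k\le\kappa$, and contains an open interval when $k>\kappa$.*

The proof first describes the distributions that share their data. It then counts their dimension, and finally shows that the ATE varies among them.

### 5.1 Which distributions have the same data?

**Lemma 4.** *If $P,P'\in\mathcal N$ have the same data, then they have the same $\theta$ and*

$$q'_{W_Y}\,q'_{W_R}(R=0)=q_{W_Y}\,q_{W_R}(R=0)\quad\text{for every split }W. \tag{3}$$

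*If $Y$ is not self-censoring, they also have the same kernels on all $R$-sets.*

*Conversely, fix $P$. Choose kernels on the $Y$-sets and $R$-sets that satisfy (1), satisfy the conditions above, and are close to those of $P$. They extend uniquely to a nearby $P'\in\mathcal N$ with the same data.*

*Proof.* The set $T$ is reachable, so $P(x_T)$ determines $\theta$. Without self-censoring, $T\cup\{R\}$ is reachable, so $P(x_T,r)$ determines the kernels on $R$-sets.

A reachable set $W$ containing $Y$ and $R$ is reached by deleting sinks in $T$ and districts in $T$. These steps sum over a recorded variable or divide by a known kernel. Hence the data determine $q_W(R=0)$, which proves (3).

For the converse, the remaining kernels belong to intrinsic sets $I$ containing both $Y$ and $R$. By the previous paragraph and (1), they must be

$$q'_I(R=0)=q_I(R=0),\qquad q'_I(R=1)=q'_{I\setminus R}-q_I(R=0).$$

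They are positive by closeness, and they satisfy (1) for the sink $R$.

For another sink $i$, it suffices to check (1) after summing over $R$, and at $R=0$. After summing over $R$ it is equation (1) for $I\setminus R$, which holds by assumption. At $R=0$ it says that $q'_{I\setminus i}(R=0)=q_{I\setminus i}(R=0)$. There are three cases:

- If $I\setminus i$ is split, this is (3).
- If $Y$ and $R$ share a district of $I\setminus i$, it holds by construction.
- If $i=Y$, there is no self-censoring, and the kernels on $R$-sets are unchanged.

The first two cases, applied to $V$, also show that the data are unchanged. ∎

For each $y$, the kernels on $Y$-sets evaluated at $Y=y$ form a family $u_y$. These families are constrained only by positivity and by $\sum_yu_y=\mathbf 1$, where $\mathbf 1$ denotes the family $(q_{I\setminus Y})_I$.

Since $\{Z\}$ is a district with kernel $P(z)$, we have $\mathrm{ATE}=\sum_ys(y)\,\ell(u_y)$, where

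$$\ell(e)=\sum_{x_{\mathrm{an}(Y)\setminus\{Y,Z\}}}\Big[e_D\;q_{\mathrm{an}(Y)\setminus(D\cup Z)}\Big]_{z=z_0}^{z=z_1}.$$

The linear functional $\ell$ depends only on $\theta$ and on the member $e_D$.

**Lemma 5.** *There is a function $f(x_{b(D)})$, centred in $h(D)$, such that $e_D=f$ gives $\ell(e)\ne0$ for generic $\theta$.*

*Proof.* For each $i\in\mathrm{an}(Y)\setminus Y$ choose a child $c(i)\in\mathrm{an}(Y)$. Let $\chi_i(x_i)$ equal $1$ at one level, $-1$ at another, and $0$ elsewhere. Take $\chi_Z(z_1)=1$ and $\chi_Z(z_0)=-1$, and set $\chi_Y=1$. Put

$$g_i=\chi_i\prod_{j:\,c(j)=i}\chi_j,\qquad f=\prod_{i\in D}g_i .$$

If $i\in h(D)$ then $c(i)\notin D$, so $\chi_i$ occurs exactly once in $f$. Thus $f$ is centred.

Give each $i\in\mathrm{an}(Y)\setminus(D\cup Z)$ the conditional distribution $(1+\varepsilon g_i)/n_i$. Make the other variables in $T$ independent and uniform. Then $\ell$ is a polynomial in $\varepsilon$. Its coefficient of highest possible degree comes from

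$$\prod_{i\in\mathrm{an}(Y)\setminus Z}g_i=\chi_Z\prod_{i\in\mathrm{an}(Y)\setminus\{Y,Z\}}\chi_i^2$$

and is positive. So $\ell$, evaluated at $f$, is a nonzero polynomial in $\theta$. ∎

*Proof of Theorem 1, parts 1 and 2.* Suppose the graph is not separable. Choose $y,y'$ with $s(y)\ne s(y')$. Add $tf$ to the top part of $u_y$ at $D$, and subtract it from that of $u_{y'}$.

No split set contains $D$, so by Lemma 1 no kernel in (3) changes. For small $t$, Lemma 4 gives a distribution with the same data. For generic $P$ this distribution lies in $\mathcal M$. By Lemma 5 its ATE is a nonconstant linear function of $t$. This proves part 1.

In part 2, Lemma 4 gives $q'_{W_Y}=q_{W_Y}$ for a split set $W$ containing $D$. Hence $q'_D=q_D$, and the ATEs agree. ∎

### 5.2 How much ambiguity does self-censoring create?

In this subsection $Y\to R$ and split sets exist. The outcome is never a sink while $R$ is present, so it can be removed before $R$ only by deleting its district from a split set. Therefore every $R$-set belongs to $\mathcal I_R$.

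Let $\mathcal U$ and $\mathcal V$ be the spaces of families on $\mathcal I_Y$ and $\mathcal I_R$. Restrict $u_y$ to $\mathcal I_Y$. Let $v_y\in\mathcal V$ consist of the kernels on $R$-sets at $R=0$ and $Y=y$. These determine the kernels at $R=1$.

Let $E$ be the set of *cells* $(W,x_T)$ with $W$ split. A family on $\mathcal I_a$ takes the value $e_{W_a}(x_T)$ at such a cell, and by (2) these values determine it. Equation (3) and the normalization become

$$u'_yv'_y=u_yv_y\ \text{ on }E\ \text{ for every }y,\qquad \sum_yu'_y=\mathbf 1. \tag{4}$$

Tangent vectors to (4) have the form $(\eta_yu_y,-\eta_yv_y)_y$, where the functions $\eta_y$ on $E$ satisfy

$$\eta_yu_y\in\mathcal U,\qquad \eta_yv_y\in\mathcal V \tag{5}$$

and $\sum_y\eta_yu_y=0$. Call such a list $(\eta_y)$ a *balanced flex*.

**Lemma 6.** *A solution $\eta_y$ of (5) depends only on $x_F$. So does the ratio $v'_y/v_y=u_y/u'_y$ for a positive solution of (4).*

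*Proof.* In either case the function at $W$ can be computed from the members indexed by $W_Y$, and also from those indexed by $W_R$. Pass from $W$ to $H$ by deletions. Each deletion leaves at least one of the two districts unchanged, so the function does not change. At $H$ it depends only on $b(H_Y)$ and only on $b(H_R)$, hence only on their intersection. ∎

For $B\subseteq F$, a *$B$-sheet* is a set of cells of the form $\{(W,x_T):x_B=\gamma(x_{T\setminus B})\}$ for some function $\gamma$. It is a *stratum* if $\gamma$ is constant.

**Lemma 7.** *For generic $\theta$, the restrictions of the families on $\mathcal I_a$ to a $B$-sheet form a space of dimension at least $\nu_a(B)$. Equality holds for a stratum.*

*Proof. Lower bound.* By Lemma 1 the relevant minors are polynomials in $\theta$, so one real value of $\theta$ suffices. Take $q_I=\prod_{i\in I}\pi_i(x_i)$ for $I\subseteq T$. Let $\pi_i$ be uniform for $i\notin B$. For $i\in B$ put $\pi_i(2)=\tau>1$, and divide $1-\tau$ equally among the other levels.

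For $A\in\mathcal A_a$ and levels $j_i\in\{2,\dots,n_i\}$, define

$$e_J=q_{J\setminus a}\prod_{i\in A}\big(1\{x_i=j_i\}-\pi_i(j_i)\big)\quad\text{if }I(A)\subseteq J,$$

and $e_J=0$ otherwise. To check (2), let $I(A)\subseteq J$ and $i\in h(J)$. If $i\in I(A)$, then $i\in h(I(A))\subseteq A$, and both sides vanish. Otherwise $i\notin A$, and $I(A)$ survives the deletion, so the two sides agree. If $I(A)\not\subseteq J$, both sides are zero.

For each distinct $C=A\setminus B$ choose one such $A$, and take $j_i=2$ on $A\cap B$. This gives $\nu_a(B)$ families. Since $B\subseteq b(W_a)$, Lemma 2 shows that $I(A)\subseteq W_a$ exactly when $C\subseteq b(W_a)$.

Divide the value at each cell by the nonzero number $q_{W_a\setminus a}$, and divide each family by $(-\tau)^{|A\cap B|}$. As $\tau\to\infty$ the values converge to

$$1\{C\subseteq b(W_a)\}\prod_{i\in C}\big(1\{x_i=j_i\}-1/n_i\big).$$

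These functions do not involve $x_B$. For each $W$ the nonzero ones are linearly independent, and each is nonzero for some $W$. They are therefore independent on the sheet, and the same holds for large finite $\tau$.

*Upper bound.* Fix the value of $x_B$. Call an $a$-set *intact* if it can be obtained from some $W_a$ by repeatedly deleting a sink in $T\setminus B$ and keeping the district of $a$.

For each intact $J$, require that $e_J$, at the fixed $x_B$, vanish after centring in $h(J)\setminus B$. By (2) and induction on $|J|$, these conditions force $e_J=0$ at that $x_B$ for every intact $J$. This includes every $W_a$, so the family vanishes on the stratum. The dimension is therefore at most the number of conditions, which is

$$\sum_{J\text{ intact}}\ \ \sum_{h(J)\setminus B\,\subseteq\, C\,\subseteq\, b(J)\setminus B}\ \prod_{i\in C}(n_i-1).$$

Each $C$ here equals $A\setminus B$ for $A=C\cup h(J)\in\mathcal A_a$. It remains to show that no $C$ occurs twice.

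Suppose $C$ occurs for $J$ and $J'$, with $J$ obtained from $W_a$. Then $h(J')\subseteq C\cup B\subseteq b(W_a)$, so $J'\subseteq W_a$ by Lemma 2. Every sink deleted on the way to $J$ lies outside $B\cup b(J)$, hence outside $h(J')$. So $J'$ survives every step, and $J'\subseteq J$. By symmetry $J=J'$. ∎

**Lemma 8.** *Consider an equivalence relation on a finite product set that is invariant under permutations of the levels of each coordinate. Call a set $B$ of coordinates* discriminating *if distinct points that agree outside $B$ are never equivalent. If $B$ is maximal with this property, each class contains exactly one point for each value of the coordinates outside $B$.*

*Proof.* There is at most one such point by definition. For $i\notin B$, maximality gives two equivalent points that differ at $i$ and agree outside $B\cup i$. By invariance, we can change coordinate $i$ of any point to any level while staying in its class and altering nothing else outside $B$. Do this one coordinate at a time. ∎

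**Lemma 9.** *For generic $P$, the solutions of (5) for a single $y$ form a space of dimension $\varphi$. The balanced flexes form a space of dimension $\max(0,k\varphi-\nu_Y)$.*

*Proof.* For a single $y$, apply Lemma 3 with $X=\mathcal U\times\mathcal V$ and $p=(u_y,v_y)$. For each cell $e$, let $L_e$ be spanned by the two evaluations at $e$. The flexes are exactly the solutions of (5). By Lemma 7, the partition into strata of $B$ gives the lower bound

$$\nu_Y+\nu_R-n_B\big(\nu_Y(B)+\nu_R(B)-1\big)=n_B-c_Y(B)-c_R(B). \tag{6}$$

By Lemma 6, the tie classes come from a partition of the values of $x_F$. This partition is the same for all generic $(\theta,p)$. Relabelling the levels of a variable maps generic points to generic points, so the partition is invariant under relabelling.

By Lemma 8, the tie classes are therefore $n_B$ sheets for some $B\subseteq F$. Lemmas 3 and 7 bound the dimension above by (6) for this $B$. The dimension is thus $\varphi$.

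Balance imposes at most $\nu_Y$ linear conditions on $k\varphi$ dimensions. This gives the lower bound in the second claim.

For the upper bound, apply Lemma 3 to all outcome levels at once. Take

$$X=\Big\{(u_y,v_y)_y:\ \sum_yu_y=c\,\mathbf 1\text{ for some }c\in\mathbb R\Big\},\qquad \dim X=(k-1)\nu_Y+1+k\nu_R .$$

Regard $c$ as a linear functional on $X$. Index the subspaces by pairs $(y,e)$, each spanned by the evaluations of $u_y$ and $v_y$ at $e$. Rescaling $p$ does not affect the multipliers $\eta$, so we may take $c(p)=1$. Every flex is then uniquely a balanced flex plus a multiple of $p$.

The tie classes come from an invariant partition of the values of $(y,x_F)$. Suppose two points that differ only in $y$ are tied. Then by invariance every flex is free of $y$, and balance forces it to vanish.

Otherwise $\{Y\}$ is discriminating. Extend it to a maximal discriminating set $\{Y\}\cup B$. There are then $kn_B$ classes, and each projects bijectively onto a $B$-sheet.

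Choose nonzero numbers $\sigma_y$ with sum zero. For all $u\in\mathcal U$ and $v\in\mathcal V$, the vector $(\sigma_yu,v)_y$ lies in $X$. Hence Lemma 7 gives $\dim L_K\ge\nu_Y(B)+\nu_R(B)$ for every class $K$. By Lemma 3, the balanced flexes have dimension at most

$$(k-1)\nu_Y+k\nu_R-kn_B\big(\nu_Y(B)+\nu_R(B)-1\big)\le k\varphi-\nu_Y.\qquad∎$$

*Proof of Theorem 1, part 3.* **Suppose $k\le\kappa$.** Consider the polynomial map

$$\Psi:(\theta,(u_y,v_y)_y)\mapsto(\theta,(u_yv_y)_y),\qquad \sum_yu_y=\mathbf 1.$$

By Lemma 9 it is an immersion outside a proper algebraic set $\Sigma$. The image $\Psi(\Sigma)$ has smaller dimension than the domain. So does its preimage, because $\Psi$ is an immersion off $\Sigma$.

A generic fibre therefore avoids $\Sigma$. It is then discrete and algebraic, hence finite. By separability $D\in\mathcal I_Y$, so $\theta$ and $(u_y)$ determine the ATE. By Lemma 4 the identified set is finite.

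**Suppose $k>\kappa$.** Nonzero balanced flexes exist by Lemma 9. On the space $X$ used for all outcome levels, define $\alpha=\sum_ys(y)\ell(u_y)$. By Lemmas 1 and 5, $\alpha$ and $c$ are linearly independent for generic $\theta$.

I claim that generically $\alpha$ is nonzero on some balanced flex. The flex space varies rationally, so the only alternative is that generically $\alpha$ vanishes on all of them.

In that case add one more subspace, $L_0=\mathrm{span}(\alpha,c)$. Every existing flex $\xi$ satisfies the new condition with $\eta_0=c(\xi)$. So the flex space and the existing ties are unchanged.

The new index is not tied to any $(y,e)$. If it were, all balanced flexes would vanish at $(y,e)$. By Lemma 6 and relabelling they would vanish everywhere, which is false. Thus the new index forms a class by itself. Lemma 3 then says that the flex dimension has dropped by $\dim L_0-1=1$. This contradiction proves the claim.

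By the constant rank theorem, the solutions of (4) near a generic point form a manifold whose tangent vectors are given by the balanced flexes. The ATE has nonzero derivative along some curve in this manifold. Keep the top parts on $Y$-sets outside $\mathcal I_Y$ fixed. Lemma 4 extends the curve to distributions with the same data, and near a generic $P$ they lie in $\mathcal M$. Their ATEs cover an open interval. ∎

### 5.3 When is the effect unique?

Put $\psi=\max_{B\subseteq F}\{n_B-c_R(B)\}$.

**Theorem 2 (Uniqueness).** *Suppose an attrition graph is separable and $Y$ is self-censoring. The identified set is one point for generic $P$ in each of these cases:*

1. *$R$ has no bi-directed edge and $k\le\kappa$;*
2. *$Y$ has no bi-directed edge and $k<\kappa$;*
3. *$k\psi<\nu_Y$.*

*Proof.* In case 1, $\mathcal V$ consists of all functions of $\mathrm{pa}(R)\cap T$, a set that contains $F$. For a positive solution of (4), Lemma 6 shows that $\eta_y=u'_y/u_y-1$ is a balanced flex. It vanishes by Lemma 9.

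In case 2, $\mathcal A_Y$ consists of all subsets of $\mathrm{pa}(Y)$. So $c_Y=0$ and $\psi=\varphi$, and case 3 applies.

For case 3, fix generic $\theta$ and $(v_y)$. Let $S_y$ be the space of functions $w(x_F)$ with $wv_y\in\mathcal V$. Repeat the first half of the proof of Lemma 9 with $\mathcal U$ replaced by all functions of $x_F$. Their restrictions to any $B$-sheet have dimension $n_F/n_B$, and the count gives $\dim S_y=\psi$.

For a set $\Xi$ of values of $x_F$, let $r(\Xi)$ be the generic dimension of the restriction to $\{x_F\in\Xi\}$ of either $\mathcal U$ or $S_y$. In both cases $r$ is submodular and invariant under relabelling.

Let $\rho$ be the minimum of $r(\Xi)/|\Xi|$ over nonempty $\Xi$. The function $r(\Xi)-\rho|\Xi|$ is nonnegative and submodular, so its zero sets are closed under union. The relabellings of a minimizer cover all values, so the full set is also a minimizer. Two bounds follow:

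- the restriction of $\mathcal U$ to $\Xi$ has dimension at least $\nu_Y|\Xi|/n_F$;
- the members of $S_y$ supported on $\Xi$ have dimension at most $\psi|\Xi|/n_F$.

The second bound comes from applying the same inequality to the complement of $\Xi$.

A second positive solution of (4) gives $w_y=v'_y/v_y\in S_y$ with

$$\sum_yu_y/w_y=\mathbf 1. \tag{7}$$

Let $\Xi\ne\emptyset$ be the set where some $w_y\ne1$. Each $w_y-1$ is a member of $S_y$ supported on $\Xi$. For a given $\Xi$, the possible lists $(w_y)$ therefore have dimension at most $k\psi|\Xi|/n_F$.

Fix one such list. At each point of $\Xi$ the numbers $w_y$ are not all equal, since otherwise (7) would make them all one. Choose $\sigma_y$ with sum zero such that $\sum_y\sigma_y/w_y\neq0$ throughout $\Xi$. Adding $(\sigma_yu)_y$ to $(u_y)$, for $u\in\mathcal U$, changes the left side of (7) by $u\sum_y\sigma_y/w_y$. So (7) imposes at least $\nu_Y|\Xi|/n_F$ independent affine conditions on $(u_y)$.

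Since $k\psi<\nu_Y$, the lists $(u_y)$ that admit a second solution form a semialgebraic set of smaller dimension. There are finitely many sets $\Xi$, which completes the proof. ∎

The strict inequality in case 2 cannot be dropped.

**Proposition 1.** *In Example 3 take three arms, four levels of $M$, and $Y\in\{0,1\}$. On a nonempty open subset of $\mathcal M$, the identified set contains both a positive and a negative value.*

*Proof.* Let $\mu(m)=P(Y=1\mid m)$ take four distinct values near $1/2$. Choose $P(m\mid z)$ near uniform so that the ATE is nonzero. Put $w_1=\mu/(1-\mu)$ and $w_0=1/w_1$.

For each $y$, let $d_{1y},d_{2y}$ be a basis of the orthogonal complement of $\{1,w_y\}$ in $\mathbb R^4$, and let $d_{3y}=0$. For small $\varepsilon>0$ set

$$q(m,R=0\mid z,y)=1/8+\varepsilon d_{zy}(m).$$

Define $P'$ by $\mu'=1-\mu$ and $q'(m,R=0\mid z,y)=q(m,R=0\mid z,y)\,w_y(m)$, keeping $P(z,m)$ fixed. For both kernels the sum over $m$ is free of $z$, so (1) holds. The data agree, and $\mathrm{ATE}(P')=-\mathrm{ATE}(P)$.

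Both distributions are interior to $\mathcal M$. Indeed, products of deterministic maps $z\mapsto m$ and $y\mapsto r$ affinely span the kernels on $\{M,R\}$ allowed by (1). The uniform kernel is a mixture of all of them with positive weights, so every nearby kernel is also a mixture.

At either distribution, a balanced flex amounts to a linear relation among $\mu$, $\mu w_1$, $1-\mu$ and $(1-\mu)w_0$. These vectors span the same space as $1$, $\mu$, $1/\mu$ and $1/(1-\mu)$. Multiplying by $\mu(1-\mu)$ gives all cubic polynomials evaluated at four distinct points, so the vectors are independent.

The map from distributions to data therefore has injective differential at $P$ and at $P'$. Its domain and target both have dimension 35. It maps neighbourhoods of $P$ and $P'$ onto a common open set, and the ATE has opposite signs on these neighbourhoods. ∎

| Graph | Outcome levels | Generic identified set |
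|---|---|---|
| Not separable | Any | Contains an interval |
| Separable, no self-censoring | Any | One point |
| Separable, self-censoring | $k\le\kappa$ | Finite; one point under Theorem 2 |
| Separable, self-censoring | $k>\kappa$ | Contains an interval |

Table 1: Summary of Theorems 1 and 2 for attrition graphs with categorical variables.

### 5.4 Diagnosis

The same count shows how much of the graph can be tested. Define $\nu^*$ like $\nu_Y$, but using all $Y$-sets in place of $\mathcal I_Y$. Put $\nu_Y=0$ if there is no split set. Let $\delta=\max(0,k\varphi-\nu_Y)$ if $Y$ is self-censoring and a split set exists, and let $\delta=0$ otherwise. The dimension of $\mathcal N$ is the number of coordinates in Lemma 1.

**Theorem 3 (Degrees of freedom).** *Among all data distributions, those generated by an attrition graph have codimension*

$$d=(k+1)n_T-1-\dim\mathcal N+(k-1)(\nu^*-\nu_Y)+\delta .$$

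*For independent units drawn from a generic $P\in\mathcal M$, the likelihood ratio statistic against the unrestricted multinomial converges in distribution to $\chi^2_d$, read as a point mass at zero when $d=0$.*

*Proof.* The data table has $(k+1)n_T$ cells. By Lemmas 1 and 4, the distributions near $P$ with the same data are described by two independent choices. One is the top parts on $Y$-sets outside $\mathcal I_Y$, which contribute $(k-1)(\nu^*-\nu_Y)$ dimensions. The other is a solution of (3), which generically contributes $\delta$ by Lemmas 4 and 9. Subtracting these from $\dim\mathcal N$ gives the dimension of the image, and hence $d$.

The image is semialgebraic. Its closure is therefore a smooth manifold of this dimension outside a subset of smaller dimension, and the data of a generic $P$ avoid that subset. At a smooth point with positive cell probabilities, the likelihood ratio statistic has a chi-squared limit with degrees of freedom equal to the codimension (see Drton 2009). ∎

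For $Z\to Y\leftrightarrow R$ the formula gives $d=n_Z-1$. These restrictions say that attrition rates are equal across arms. The test recommended by Martel García (2013) thus exhausts the equality restrictions of that graph. For $Z\to Y\to R$ the formula gives $d=\max(0,n_Z-k)$. The first $k$ arms identify the effect, and each further arm supplies one test.

## 6 Discussion

Capacity can be computed before any data are collected, so it can guide design. In Example 3, adding arms can turn an interval into a point. Merging outcome levels to bring $k$ below $\kappa$ is a different matter. It assumes that the graph still holds for the merged outcome, which can fail when attrition depends on the discarded distinctions.

Generic identification does not guarantee precision. Near the exceptional set, estimates can be unstable, as they are with weak shadow variables (Bücker 2026). Nor does passing the test in Theorem 3 establish the graph, since different graphs can generate the same data.

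One question about uniqueness remains open. When $k\le\kappa$ and none of the cases of Theorem 2 applies, I have proved only that the generic identified set is finite. Proposition 1 shows that it can have several points at $k=\kappa$. I do not know whether $k<\kappa$ always gives one point when both the outcome and attrition share hidden causes with covariates.

The theorems also exclude continuous variables, covariates caused by the outcome or by attrition, and several waves of dropout. In those settings the reduction to a product of two finite-dimensional linear families need not hold.

## 7 Conclusion

For generic categorical experiments with the outcome measured last, two checks decide whether attrition leaves a continuum of treatment effects. The first asks whether deleting sinks and districts can separate attrition from the district of the outcome. The second, needed only under self-censoring, compares the number of outcome levels with the capacity. If the applicable checks pass, the data leave finitely many effects. If one fails, no method can exclude an interval of effects without further data or assumptions.
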